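# Persistent Surveillance by Silent Robot Teams under Unknown Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team of $m$ robots watches $n>m$ stations at which events arrive as Poisson processes with unknown, drifting rates. The robots are blind while traveling, cannot communicate or sense one another, and must never occupy the same station. We give a policy that does not know the total variation $V_T$ of the rates, yet has regret $\tilde O((1+V_T)^{1/3}T^{2/3})$ against the $m$ momentarily busiest stations. Up to factors polynomial in $n$ and $\log T$, this matches the best centrally controlled team that knows $V_T\ge1$ and travels instantly. With high probability the robots never collide, whatever the rates. They share only a random seed chosen before the mission, and we prove that this seed is indispensable. Without it, a collision-free team with sublinear regret under constant rates has linear regret under some rates of sublinear variation.**

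## I. Introduction

Long surveillance missions are often carried out by several robots, in places where communication is unreliable or unwanted. Each robot then sees only the events at its own station. As the rates drift, the team must notice the change, discard old data and redistribute itself without sending two robots to one place.

Baykal, Rosman, Claici and Rus [1] studied one robot in this environment. Given a variation budget $V_T$ in advance, they obtain regret $O(V_T^{1/3}T^{2/3})$ against the best fixed station. We ask whether a team that never communicates can attain this rate against the best moving assignment, without being told $V_T$.

The obstacle is the decision to forget. A lone robot can restart whenever its data reveal a change. In a silent team, some robots may detect a change that others miss, and they can remain in disagreement for the rest of the mission. Travel adds to the difficulty. To inspect a station held by a teammate, a robot must rely on that teammate to leave, and frequent exchanges are costly.

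Our contributions are as follows.

1) A silent, collision-free policy for any $m<n$ with regret $\tilde O((1+V_T)^{1/3}T^{2/3})$ and no knowledge of $V_T$ (Theorem 1). For $V_T\ge1$, the exponents are optimal even for centralized teams (Proposition 1).
2) A proof that shared randomness is necessary. Without it, a collision-free team with regret $R_0$ under constant rates has regret $\Omega(T)-O(R_0)$ under some rates of variation $O(1+R_0)$ (Theorem 2).
3) A proof that the guarantee of Theorem 1 requires, and can be obtained with, $\Theta(\log T)$ shared bits (Corollary 2).

## II. Related Work

Besbes, Gur and Zeevi [2] established the rate $V_T^{1/3}T^{2/3}$ for one player with a known budget. Later work attains it, up to logarithms, without that knowledge [3]–[5]. Those algorithms restart when a statistical test fails. Robots running such tests on private data would restart at different times.

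Much of the multi-player bandit literature uses collisions to transmit information [6], [7]. Against an oblivious adversary, Bubeck, Li, Peres and Sellke [8] obtained sublinear regret without collision announcements, and Gan [9] recently obtained square-root regret. Both compete with a fixed set of arms. In [9] a collision erases a player's reward, which provides a means of coordination. In our model no robot can affect what another observes. Wei and Srivastava [10] treat abruptly changing rewards, but allow collisions and tune their algorithms to the rate of change.

The closest work is that of Bubeck and Budzinski [11] and Bubeck, Budzinski and Sellke [12]. They achieve $\tilde O(\sqrt T)$ regret with neither communication nor collisions, for constant means and free switching. From [12] we borrow the idea of placing the players on adjacent vertices of a labeled tree, using random thresholds and depth-dependent safety margins. Liu and Sellke [13] proved that silent players cannot adapt optimally to an unknown gap between the arms. We show that they can adapt to unknown variation.

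Our graded decisions are related to approximate agreement in distributed computing [14], although no messages are sent here. The new ingredients are a way to operate while the team disagrees about how fast to forget, exploration moves that stay cheap during that disagreement, and a stopping rule for measurements that remains safe under arbitrary drift.

## III. Problem Definition

Events occur at stations $i\in[n]$ according to independent Poisson processes. Their measurable rates $\lambda_i:[0,T]\to[0,\lambda_{\max}]$ are fixed before the mission. As in [1], the total variation is
$$V_T=\sup_{0\le t_0<\dots<t_q\le T}\ \sum_{a=1}^{q}\max_i|\lambda_i(t_a)-\lambda_i(t_{a-1})|.$$

There are $m$ robots, $1\le m<n$, and robot $j$ starts at station $j$. A robot is either at a station, where it records the events, or in transit between two different stations, where it records nothing. A trip from $i$ to $i'$ takes at least $c(i,i')$ time, where $0<c_{\min}\le c(i,i')\le T_{\rm travel}$.

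A team policy $\pi$ is *silent* if each robot's motion depends only on its index, its own observations, private randomness and a shared *seed*. The rates are chosen without knowledge of the seed. A *collision* occurs when two robots are at the same station at the same time.

Let $\Lambda_m(t)$ be the sum of the $m$ largest rates and $O(t)$ the set of occupied stations. The regret is
$$R(\pi,T)=\int_0^T\Big(\Lambda_m(t)-\sum_{i\in O(t)}\lambda_i(t)\Big)\,dt. \tag{1}$$
The integrand is nonnegative. For $m=1$, the expectation of (1) dominates the expected weak regret of [1].

**Problem 1** (Silent Team Surveillance). *Without knowing $V_T$, find a silent policy that has small expected regret and, for all rates, avoids every collision with probability at least $1-\delta$.*

## IV. Methods

Silent robots cannot agree exactly on a noisy quantity, but they can agree on it to within a small tolerance. We therefore express every decision through real-valued grades. The grades select a vertex of a tree in which the assignments of neighboring vertices can safely be mixed. Several *levels* collect data on different time scales, and each robot consults those closest to its own estimate of the right scale.

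Choose the time unit so that $T_{\rm travel}\le1$, take $T$ to be an integer, and divide time into unit *steps*. A robot that changes station spends one whole step in transit. We divide all counts by $\bar\lambda=\max(1,\lambda_{\max})$. The count at station $i$ in step $t$ then has mean $\mu_i(t)\in[0,1]$, and
$$\sum_t\max_i|\mu_i(t+1)-\mu_i(t)|\le V_T.$$
Constants in $O(\cdot)$ may depend on $\bar\lambda$.

Fix $\delta\in(0,1/T]$ and a large absolute integer $C$. Put
$$L=\lceil\log_2(nT/\delta)\rceil,\quad G=L+2,\quad \gamma=\frac1{100G^2},\quad H=\Big\lceil \frac{CL}{\gamma^2}\Big\rceil,\quad M=\Big\lceil \frac{CL^3}{\gamma^2}\Big\rceil,$$
$$J=Lmn,\qquad \ell_k=CL\,4^k,\qquad \tau_k=32(L+1)HJ\ell_k .$$
If $T<64\tau_0$, the robots stay where they are. Otherwise let $K$ be the largest integer with $8\tau_K2^K\le T$, so that $1\le K\le L$, and set $D=8\tau_K$. All random choices below are read from the seed.

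### A. Probes and the level estimate

Divide time into *days* of $D$ steps and toss a fair coin for each day. Consider a complete day, other than the first, whose coin shows heads while the previous day's shows tails. For such a day, draw independently:

- a level $k$, uniform in $\{1,\dots,K\}$;
- a scale $u\in\{0,\dots,K\}$ with probability $2^{-u-1}$, canceling the probe with the remaining probability;
- a step $t$, uniform in the day, and a lag $\Delta$, uniform in $\{1,\dots,4\tau_k\}$;
- a shift $z$, uniform modulo $n$.

Robot $j$ observes station $j+z$ modulo $n$ during the $\ell_u$ steps ending at $t-\Delta$ and the $\ell_u$ steps ending at $t$. It raises a *level-$k$ alarm* if the two averages differ by more than $3\cdot2^{-u}$. The steps adjacent to these blocks are used to travel out and back. Different probes never overlap.

Let $\Pi$ be the set of all steps used by probes. The other steps are *working steps*. **The rest of the algorithm counts working steps only.**

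Let $N_k$ be a robot's number of level-$k$ alarms so far, and put $M_k=M2^{K-k}$. At the end of each day the robot updates its level estimate
$$\kappa=K-\max_{1\le k\le K}(K-k+1)\min\{1,N_k/M_k\}\ \in[0,K]. \tag{2}$$

### B. The assignment tree

Draw $\xi$ uniformly from $[0,1]$. A vertex $v$ of the *main tree* carries a set $I(v)$ of accepted stations, a disjoint set $U(v)$ of undecided stations, and an interval $W(v)$. The root is $(\emptyset,[n],[-\xi,2-\xi])$.

A vertex is a leaf if $|I|=m$ or its depth is $K$. Any other vertex has one child for each $S\subseteq U$, namely
$$(I,\ S,\ \text{upper half of }W)\quad\text{if }|I|+|S|>m,$$
$$(I\cup S,\ U\setminus S,\ \text{lower half of }W)\quad\text{otherwise.}$$
With $\theta$ the midpoint of $W$, the edge to this child carries the *tests* $(i,\theta,+)$ for $i\in S$ and $(i,\theta,-)$ for $i\in U\setminus S$. Every vertex satisfies $|I|\le m<|I|+|U|$. At depth $p$ the interval has length $2^{1-p}$, and all thresholds on the path from the root lie in $\Theta_p=-\xi+2^{1-p}\mathbb Z$.

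Each vertex is labeled with distinct stations $F_1(v),\dots,F_m(v)$. At the root, $F_j=j$. At a child, a fixed rule chooses an $m$-set containing $I$ and contained in $I\cup U$. Robots already in that set stay, and the others fill its remaining stations.

A *task* is a triple $(p,j,i)$ with $0\le p<K$, $j\in[m]$ and $i\in[n]$. For this task we attach a two-vertex path, the *detour*, to each non-leaf vertex $u$ of depth $p$. Suppose that $i$ and $F_j(u)$ both lie in $U(u)$.

- At the first detour vertex, any other robot holding $i$ moves to a free station of $U(u)$. One exists because $|I|+|U|>m$.
- At the second detour vertex, robot $j$ moves to $i$.

In all other cases both detour vertices copy the label of $u$. The labels have two properties.

**(P1)** Along any edge, a robot either stays or moves to a station that is free at the parent. Hence robots that use labels from the two ends of one edge occupy distinct stations.

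**(P2)** Below a main vertex $v$, all labels use only $I(v)\cup U(v)$, and a robot with $F_j(v)\in I(v)$ never moves.

### C. Epochs and records

Level $k\in\{0,\dots,K\}$ divides the working steps into *epochs* of length $\tau_k$. The part $[\tau_k/4,\,5\tau_k/16)$ of an epoch is its *window*.

Split the window into $L+1$ equal parts, and call the first $k+1$ of them *phases* $s=0,\dots,k$. A phase has $H$ rounds, each consisting of $J$ cells of length $2\ell_k$. In each round, independently, the tasks are sent to cells by a uniformly random injection. Each task receives a uniformly chosen aligned *slot* of length $2\ell_s$ in its cell. The second half of the slot is a *sample* of the task's station.

For each epoch a robot keeps a *record* $\rho$. It contains the robot's estimate $\kappa_\rho$ at the start of the epoch and the scores of the completed phases. At the start of a phase, robot $j$ chooses a depth $p$, as specified below. The *score* of station $i$ at threshold $\theta$ comes from the $H$ samples of task $(p,j,i)$:
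$$y_s(i,\theta)=\frac{\#\{\text{averages}>\theta+2^{-s}\}-\#\{\text{averages}<\theta-2^{-s}\}}{H}.$$
If the robot did not observe all $H$ samples, it records zero instead.

A record is at *stage* $\sigma$ when $\sigma$ phases are complete. Its evidence for a test is $b_0=-2$ and, for $\sigma\ge1$,
$$b_\sigma(i,\theta,\pm)=\max_{s<\sigma}\ \min\Big\{\pm y_s(i,\theta)-\tfrac12,\ \min_{s'<s}\big(\pm y_{s'}(i,\theta)+\tfrac12\big)\Big\}. \tag{3}$$
Thus a phase counts as evidence only if no earlier phase pointed firmly the other way.

Let $B_\sigma(v)$ be the least evidence among the tests on the path to $v$, with value $+\infty$ at the root. Put $\beta_\sigma=3G\gamma(L+1-\sigma)$. A level-$k$ record at stage $\sigma$ gives $v$ the grade
$$g_\rho(v)=\Big[\frac{\max\{B_\sigma(v),\ |\kappa_\rho-k|-0.6\}-\beta_\sigma}{\gamma}\Big]_0^{4G}, \tag{4}$$
where the brackets denote clipping to $[0,4G]$. Note that $0\le\beta_\sigma$ and $\beta_\sigma+4G\gamma\le0.05$. If $|\kappa_\rho-k|\ge0.65$, then $g_\rho\equiv4G$, and we call the record *dormant*.

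### D. Choosing a station

For every level, the completed record of the preceding epoch is *in force*. During a level's first epoch we use an empty record with $\sigma=0$ and $\kappa_\rho=K$.

A robot *joins* a level-$k$ slot if its running level-$k$ record $\rho$ has $|\kappa_\rho-k|<0.75$. That record is then also in force for the duration of the slot. Let $g(v)$ be the minimum of $g_\rho(v)$ over the records in force.

Outside joined slots, put $\hat g=g$. In a joined slot with task $(p,j',i)$, attach that task's detours. For each non-leaf main vertex $u$ of depth $p$, put
$$q(u)=\min\Big\{3G-\max_{v\text{ main child of }u}g(v),\ \ \frac{0.7-|\kappa_\rho-k|}{\gamma}\Big\}. \tag{5}$$
Define $\hat g=\min\{g(u),q(u)\}$ on the detour of $u$, and $\hat g(v)=\min\{g(v),-q(u)\}$ for main vertices $v$ strictly below $u$. Elsewhere $\hat g=g$.

A vertex is *admissible* if $\hat g(v)\ge\operatorname{depth}(v)$. All depths are at most $G$.

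It remains to specify the depth $p$ chosen at the start of a phase. The robot computes $g$ from its completed records in force together with that phase's running record. It takes the depth of the deepest main vertex with $g\ge G$, capped at $K-1$.

**Algorithm 1: Silent Team Monitoring (robot $j$)**

**Input:** $T,n,m,\delta$ and the seed.

1. Set $\kappa\leftarrow K$.
2. For each step $t$:
   - If $t\in\Pi$, carry out the probe.
   - Otherwise, open a record for each epoch that starts, and choose $p$ for each phase that starts. Go to, or stay at, $F_j(v)$ for the deepest admissible vertex $v$. Enter the scores of each phase that ends.
   - If a day ends, update $\kappa$ by (2).

## V. Analysis

We first show that the robots never collide, using no assumption on $V_T$. We then bound the regret of one step and sum over the mission.

### A. Preliminaries

Three facts hold deterministically.

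**(F1)** The values $\kappa_\rho$ in a robot's running records and records in force are within $\gamma$ of its current $\kappa$.

Indeed, any $D$ consecutive steps meet at most two probes, so they contain more than $2\tau_K$ working steps. These records therefore began less than $D$ steps ago. One daily update changes $\kappa$ by at most $K/M\le\gamma$.

**(F2)** Windows of adjacent levels are disjoint. The completed records of levels $k-1,k,k+1$ do not change during a level-$k$ window.

This holds because a level-$k$ window is the first quarter of a level-$(k-1)$ epoch. Together, (F1) and (F2) show that a robot joins at most one slot at a time.

**(F3)** The evidence $b_\sigma$ is nondecreasing in $\sigma$ and 1-Lipschitz in the scores for the maximum norm. Moreover,
$$b_\sigma(i,\theta,+)+b_\sigma(i,\theta,-)\le0.$$

To see the inequality, take the maximizing phases for the two signs in (3). If they coincide, the sum is at most $-1$. If the phase $s$ for the sign $+$ is earlier, the two values are at most $y_s-\frac12$ and $-y_s+\frac12$. The remaining case is symmetric.

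A robot's *full scores* are computed from the samples of its chosen tasks, whether or not it observed them. Let $\nu_k(d)$ be a robot's expected number of level-$k$ alarms in the first $d$ days. The random shift makes this number the same for all robots.

**Lemma 1** (Concentration). *With probability at least $1-\delta$, the following event $\mathcal E$ occurs.*

*(a) Every sample of phase $s$ has an average within $2^{-s}$ of its mean.*

*(b) Corresponding full scores of any two robots differ by at most $\gamma$.*

*(c) After every day, every robot has $|N_k-\nu_k|\le\gamma M_k/(2L)$ if $\nu_k\le2M_k$, and $N_k\ge M_k$ otherwise. Consequently, the robots' estimates $\kappa$ differ by at most $\gamma$.*

*Proof.* By Bernstein's inequality for Poisson variables, an average over $\ell_s$ steps deviates by more than $2^{-s}$ with probability at most $2e^{-3CL/8}$. This gives (a), and it applies to probe blocks as well.

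For (b), condition on all event counts, on $\xi$ and on the probes. The score of a task $(p,j,i)$ is an average of $H$ independent variables in $[-1,1]$. Its mean does not depend on $(p,j)$. By Hoeffding's inequality, it deviates from that mean by more than $\gamma/2$ with probability at most $2e^{-H\gamma^2/8}$. We apply this to every task, so the adaptive choice of $p$ is harmless.

For (c), alarm indicators of days with the same parity are independent. Applying Bernstein's inequality to each parity gives $|N_k-\nu_k|=O(\sqrt{\nu_kL}+L)$ except with probability $e^{-cL}$, for any fixed $c$. This implies the stated bounds when $C$ is large. The agreement of the estimates follows from (2).

Each union bound ranges over $(nT/\delta)^{O(1)}$ events. □

### B. Absence of collisions

**Lemma 2** (One path). *Evaluate grades at one step, on one tree, from two sets of records that satisfy (F1). Suppose their corresponding scores and values $\kappa_\rho$ differ by at most $\gamma$. Then the two versions of $\hat g$ differ by at most 1. Two vertices that have $\hat g\ge1$ in the respective versions lie on a common path from the root. The same statements hold for $g$.*

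*Proof.* The first statement follows from (4), (5) and (F3). Grades do not increase along paths, so for the second it suffices to consider two siblings.

Suppose both are main vertices. Their edges contain opposite tests $(i,\theta,+)$ and $(i,\theta,-)$. By (F1), the completed record of the level nearest to $\kappa$ has $|\kappa_\rho-k|\le0.6$ in both versions. In that record, one version gives evidence at least $\gamma$ to the first test, and the other gives at least $\gamma$ to the second. The first version then gives nonnegative evidence to the second test, contradicting (F3).

If one sibling is on a detour, then $q\ge1$ in one version and $q\le-1$ in the other. This is impossible because the two values of $q$ differ by at most 1. □

Taking the two versions equal shows that the admissible vertices form a path, so Algorithm 1 is well defined. The next lemma is needed because different robots stop measuring a station at different times.

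**Lemma 3** (Skipped samples do not matter). *Replacing a robot's recorded scores by its full scores does not change its station at any step.*

*Proof.* Fix robot $j$. Call a main vertex *open* if it is not a leaf and $F_j(v)\notin I(v)$. Call it *relevant* if it is the root or its parent is open. By (P2), ancestors of open vertices are open.

The robot's station is determined by $g$ on relevant vertices. Indeed, these values determine admissibility on relevant vertices and on the detours of open vertices. Below the first non-open main vertex, the station does not change. It therefore suffices to prove that each $g_\rho$ is unchanged on relevant vertices.

Fix a level-$k$ record at stage $\sigma\ge1$, and put $a=|\kappa_\rho-k|-0.6$ and $h_s=\beta_s+G\gamma$. Note that $h_s$ decreases with $s$ and that $h_{\sigma-1}=\beta_\sigma+4G\gamma$. If $a\ge h_{\sigma-1}$, then $g_\rho\equiv4G$ for any scores. Assume that $a<h_{\sigma-1}$.

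For $s<\sigma$, let $w_s$ be the deepest relevant vertex with $B_s(w_s)\ge h_s$ under the recorded scores. By (F3), the vertices $w_0,w_1,\dots$ descend along one path, starting at the root.

*Claim: if $w_s$ is open, the robot records the full phase-$s$ scores of every station in $U(w_s)$.*

Since $a<h_s\le0.05$, the robot joins every slot of this phase, and the second term in (5) is at least $G$. Levels at distance at least two from $k$ are dormant by (F1). By (F2), $g$ is therefore the same in all these slots.

Let $u$ be the deepest main vertex with $g(u)\ge G$. Since $a<h_s$, we have $B_s(u)\ge h_s$. No child of the open vertex $w_s$ has this property, so $u$ is $w_s$ or one of its ancestors. Thus $u$ is open and $U(u)\supseteq U(w_s)$. The robot's chosen depth $p$ is the depth of $u$.

The children of $u$ have $g<G$, so $q(u)\ge G$ in every slot of a task $(p,j,i)$. In those slots both detour vertices of $u$ are admissible, and the robot observes $i$ whenever $i\in U(u)$. This proves the claim.

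Put $w=w_{\sigma-1}$. Consider a test on the path to $w$, concerning station $i$. Let $s$ be the first stage at which its edge lies on the path to $w_s$. For each $s'<s$, the vertex $w_{s'}$ is open and $i\in U(w_{s'})$. By the claim, the test has the same evidence at stage $s$ under both kinds of scores. Hence, by (F3), its evidence at stage $\sigma$ is at least $h_s\ge h_{\sigma-1}$ under both.

Now let $v$ be relevant. There are three cases.

- If $v$ is on the path to $w$, then $g_\rho(v)=4G$ under both kinds of scores.
- If $v$ is incomparable with $w$, its path contains the opposite of a test on the path to $w$. Then $B_\sigma(v)<0$ under both, and (4) depends only on $a$ and $\beta_\sigma$.
- If $v$ is strictly below $w$, then $w$ is open. The stations of $U(w)$ were recorded in every completed phase, so the tests below $w$ have identical evidence. The tests above $w$ do not affect (4), because of the clipping. □

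**Lemma 4** (No collisions). *On $\mathcal E$, no collision occurs.*

*Proof.* During probes the robots use distinct stations. Consider a working step, and use full scores, as Lemma 3 permits.

By Lemma 1(c), (F1) and (F2), all robots that join a slot join the same one. A robot that does not join would choose the same vertex if it did. Its running record would be dormant, and (5) would give $q\le-G$. We may therefore evaluate all robots on the same tree.

By Lemma 2, their vertices lie on one path. Suppose one robot chooses a vertex of depth $h\ge1$. The parent of that vertex has $\hat g\ge h$ for this robot, and hence $\hat g\ge h-1$ for every robot. So the parent is admissible for all of them. All robots therefore lie at the ends of one edge, and (P1) applies. □

### C. Regret in one step

For a working step $t$, consider the level-$k$ samples in the completed phases of the current and preceding epochs. Let $e_k(t)$ be the sum, over these samples, of $|\text{mean of the sample}-\mu_i(t)|$, where $i$ is the sampled station. Put
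$$\eta_k(t)=e_k(t)+2^{1-k}+\begin{cases}2^{2-s}&\text{if $t$ lies in a level-$k$ slot of phase $s$,}\\0&\text{otherwise.}\end{cases}$$
These quantities do not depend on $\xi$.

**Lemma 5** (Loss of an assignment). *Let $t$ be a working step after the first day. Let $\mathcal K$ contain every level for which some robot has a non-dormant record in force, and put $\eta=\sum_{k\in\mathcal K}\eta_k(t)$. Let $p^*$ be the largest $p\in\{1,\dots,K\}$ such that every $\mu_i(t)$ is farther than $\eta$ from $\Theta_p$, or $0$ if there is none.*

*On $\mathcal E$, the means of the assigned stations sum to within $2m2^{-p^*}$ of the $m$ largest means. Moreover, for any fixed $\eta$,*
$$\mathbb E_\xi\,2^{-p^*}\le2^{-K}+2nK\eta. \tag{6}$$

*Proof.* Use full scores. Suppose that $p^*\ge1$ and $\mu_i(t)>\theta+\eta$, and take a non-dormant record in force. It is not at stage 0, since that would force $\eta\ge4$ and $p^*=0$.

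By Lemma 1(a), its last completed phase has score $y(i,\theta)=1$, and all its earlier phases have nonnegative scores. The test $(i,\theta,+)$ therefore has evidence at least $\frac12$. The case $\mu_i(t)<\theta-\eta$ is symmetric.

Follow the tests that are true for $\mu(t)$ down to depth $p^*$, or to an earlier leaf, and call the resulting vertex $v^*$. Every robot has $g=4G$ along this path. Any value of $q$ on the path strictly above $v^*$ is then at most $-G$. Hence every robot is at or below $v^*$, which is also trivially true when $p^*=0$.

By (P2) and Lemma 4, the team occupies all of $I(v^*)$ and otherwise uses distinct stations of $U(v^*)$. The means in $U(v^*)$ lie in $W(v^*)$. Those in $I(v^*)$ lie above it, and the rest lie below it. The loss is at most $m2^{1-p^*}$, and it is zero at an earlier leaf.

The grid $\Theta_p$ has spacing $2^{1-p}$ and a uniform offset. It comes within $\eta$ of some $\mu_i(t)$ with probability at most $2n\eta/2^{1-p}$. Multiplying by $2^{1-p}$ and summing over $p$ gives (6). □

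### D. Total regret

Let $k^*$ be the largest $k\le K$ with $(1+V_T)\tau_08^k\le T$, and assume for now that $k^*\ge1$. The maximality of $k^*$ and $K$ gives
$$2^{-k^*}\le4\Big(\frac{(1+V_T)\tau_0}{T}\Big)^{1/3},\qquad D2^K\le T<8D2^K. \tag{7}$$

For $k\ge1$, let $d_k$ be the first day with $\nu_k(d_k)>2M_k$, or the last complete day if there is none. Define
$$\omega_k(t)=\frac1{4\tau_k}\sum_{\Delta=1}^{4\tau_k}\sum_i|\mu_i(t)-\mu_i(t-\Delta)|,$$
where $t$ and $\Delta$ count all steps.

**Lemma 6** (Level selection). *On $\mathcal E$, a level-$k$ record with $|\kappa_\rho-k|<0.75$ is running or in force only if $k\ge k^*$, and only up to day $d_k+1$. For every $k\ge k^*$,*
$$\sum_{t\text{ in days }2,\dots,d_k}\omega_k(t)=O\big(nLM\,T2^{-k^*}\big). \tag{8}$$

*Proof.* Let $\bar\mu_{i,u}(t)$ be the mean of station $i$ over the $\ell_u$ steps ending at $t$, and put $x_{i,u}(t,\Delta)=|\bar\mu_{i,u}(t)-\bar\mu_{i,u}(t-\Delta)|$. The variation bound gives
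$$\sum_t x_{i,u}(t,\Delta)\le\Delta V_T,\qquad \sum_t|\mu_i(t)-\bar\mu_{i,u}(t)|\le\ell_uV_T. \tag{9}$$

A given choice $(k,u,t,\Delta,i)$ is probed by a given robot with probability
$$\frac{2^{-u-1}}{4K\cdot D\cdot4\tau_k\cdot n}. \tag{10}$$
Except for a noise event of probability at most $\min\{\frac12,\frac1T\}$, an alarm requires $x_{i,u}>2^{-u}$, and it is guaranteed by $x_{i,u}>5\cdot2^{-u}$.

Let $1\le k\le k^*$. Markov's inequality with (9) and (10), followed by (7), yields
$$\nu_k\le V_T\tau_k/D+1\le9\cdot2^{K-k}=9M_k/M.$$
By Lemma 1(c), the corresponding term in the maximum in (2) is at most $0.1$. Terms with $k>k^*$ are at most $K-k^*$. Thus $\kappa\ge k^*-0.1$ at all times, which excludes the levels below $k^*$.

If $\nu_k(d_k)>2M_k$, then $\kappa\le k-1$ after day $d_k$. Records opened earlier expire within one more day. This proves the first assertion.

For (8), every $x\in[0,1]$ satisfies
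$$x\le7\cdot2^{-k^*}+14\sum_{u=0}^{k^*}2^{-u}\,\mathbf 1\{x>7\cdot2^{-u}\}.$$
Apply this to $x=|\mu_i(t)-\mu_i(t-\Delta)|$. If $x>7\cdot2^{-u}$, then either $x_{i,u}(t,\Delta)>5\cdot2^{-u}$, or $|\mu_i-\bar\mu_{i,u}|>2^{-u}$ at one of the two times.

By (9), the second alternative contributes $O(nV_T\ell_{k^*})=O(nT2^{-k^*})$ to the sum in (8). By (10), the first contributes $O(nKD\,\nu_k(d_k))$. Since $\nu_k(d_k)\le2M_k+1$, this is $O(nLM\,T2^{-k})$ by (7). □

**Theorem 1** (Silent Teams Attain the Centralized Rate). *For all rates in $[0,\lambda_{\max}]$, Algorithm 1 has no collision with probability at least $1-\delta$. Without knowing $V_T$, it satisfies*
$$\mathbb E[R(\pi,T)]=O\big(n^6L^{20}(1+V_T)^{1/3}\,T^{2/3}\big),\qquad L=\lceil\log_2(nT/\delta)\rceil.$$

*Proof.* Lemmas 1 and 4 give the first statement. For the second, note that
$$M=O(L^7),\qquad \tau_k/\ell_k=O(mnL^7),\qquad \tau_0=O(mnL^8).$$
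If $T<64\tau_0$, or if no $k^*\ge1$ exists, the trivial bound $O(mT)$ suffices. Otherwise, replacing the benchmark in (1) by the $m$ largest step means costs at most $mV_T=O(mT2^{-k^*})$. The complement of $\mathcal E$ costs $O(m)$.

*Probes and travel.* The expected number of probe steps is
$$\mathbb E|\Pi|=O\Big(\frac TD\sum_{u\le K}2^{-u}\ell_u\Big)=O(T2^{-K}).$$
On $\mathcal E$, a robot's assigned station changes only at epoch and slot boundaries of levels $k\ge k^*$. An epoch has at most $(L+1)HJ$ slots. Each robot therefore makes $O(T4^{-k^*})$ trips during working steps.

*Exceptional steps.* Call a working step *stretched* for level $k$ if more than $2\tau_k$ probe steps lie between it and the working step $2\tau_k$ earlier. Each probe step is counted in this way for at most $2\tau_k$ working steps, so at most $|\Pi|$ steps are stretched for level $k$.

For each $k\ge k^*$, charge the maximal loss to the stretched steps, to day 1 and to day $d_k+1$. The expected total is $O(mLT2^{-K})$.

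*Remaining steps.* By Lemma 6, we may apply Lemma 5 with the deterministic set
$$\mathcal K(t)=\{k\ge k^*:\ t\text{ lies in days }2,\dots,d_k\}.$$

Condition on the probe schedule. A step of a phase-$s$ round belongs to a given task's sample with probability at most $\ell_s/(J\ell_k)$, and it has weight $1/\ell_s$ in that sample. There are at most $J$ tasks. Since $t$ is not stretched, all samples in $e_k(t)$ lie within the preceding $4\tau_k$ steps. Hence
$$\mathbb E\,e_k(t)\le\frac{4\tau_k}{\ell_k}\,\omega_k(t).$$

In one epoch, the slot terms of $\eta_k$ sum to at most
$$\sum_{s\le k}HJ\cdot2\ell_s\cdot2^{2-s}\le\tau_k2^{-k}.$$
Combining these bounds with (8) gives
$$\sum_t\sum_{k\in\mathcal K(t)}\mathbb E\,\eta_k(t)=O\big(mn^2L^{16}\,T2^{-k^*}\big).$$
By (6), the remaining steps cost $O(m^2n^3L^{17}T2^{-k^*})$. This dominates the other terms, and (7) completes the proof. □

**Corollary 1** (Unknown Horizon). *For any $\delta\in(0,1)$, one silent policy never collides, with probability at least $1-\delta$, and satisfies the regret bound of Theorem 1 for every $T$. It is long-run average optimal, meaning $\mathbb E[R(\pi,T)]/T\to0$, whenever $V_T=o(T/\log^{60}T)$.*

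*Proof.* Run Algorithm 1 with horizons $2^r$ and failure probabilities $\delta4^{-r}$ for $r=1,2,\dots$. Between runs, use one step to return to the starting stations. The regret of an unfinished run is at most that of a complete run in which the rates are frozen after time $T$. Summing over the runs gives the bound. □

## VI. Lower Bounds

In this section $\lambda_{\max}=1$.

### A. Centralized teams

The following is the construction of [2], adapted to Poisson events and $m$ robots.

**Proposition 1.** *Let $1\le V\le T/8$. Every team has expected regret at least $\frac18V^{1/3}T^{2/3}$ for some rates with $V_T\le V$. This holds even if the team knows $V$, observes all stations and travels instantly.*

*Proof.* Put $\varepsilon=(V/64T)^{1/3}\le\frac18$. Give $m-1$ stations rate 1, two stations rates $\frac12\pm\varepsilon$, and the rest rate 0. Redraw the order of the two middle rates independently and uniformly every $1/(32\varepsilon^2)$ time units. The variation is at most $64\varepsilon^3T=V$.

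Within a block, the Kullback–Leibler divergence between the two orders is at most $\frac13$. By Pinsker's inequality, at each time the team fails to occupy the best set with probability at least $\frac14$. It then loses at least $2\varepsilon$ per unit time. □

### B. The shared seed

**Theorem 2** (Necessity of a Seed). *Let $n=3$ and $m=2$. Consider a silent policy whose seed consists of $r\ge0$ fair bits, with unlimited private randomness. Suppose its collision probability is at most $2^{-r}/100$ for all piecewise constant rates. Let $R_0$ be its expected regret under the constant rates $\lambda^0=(1,1,\frac12)$. Then there are rates with*
$$V_T\le3+\frac{40R_0}{c_{\min}}\qquad\text{and}\qquad \mathbb E[R(\pi,T)]\ge2^{-r}\,\frac{T-40R_0}{6}.$$

*Proof.* Some value of the seed has conditional regret at most $R_0$ under $\lambda^0$. Conditional on that value, the collision probability is at most $\alpha=1/100$ for all piecewise constant rates. Since regret is nonnegative, it suffices to treat $r=0$.

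Give each robot an independent copy of the event processes. This changes neither robot's marginal law. It also preserves the collision probability, because before their first collision the robots observe disjoint parts of the processes. We say that two trajectories *meet* if they are at the same station at the same time.

Draw independent trajectories $a$ and $b$ with the laws of robots 1 and 2 under $\lambda^0$. They meet with probability at most $\alpha$. Obtain $\lambda^a$ from $\lambda^0$ by setting the rate of station $a(t)$ to zero whenever $a(t)\in\{1,2\}$. Define $\lambda^b$ in the same way, and let $\lambda^{ab}$ include both modifications.

Run the robots afresh under each of these four rate functions. Couple the runs of each robot by using the same private randomness and deleting events from one copy of the $\lambda^0$ process. Write $x^0,x^a,x^b,x^{ab}$ for the trajectories of robot 1, and $y^0,y^a,y^b,y^{ab}$ for those of robot 2.

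The trajectory $y^0$ meets $a$ with probability at most $\alpha$. When it does not, $y^a=y^0$. Since $x^a$ meets $y^a$ with probability at most $\alpha$, it meets $y^0$ with probability at most $2\alpha$. The triples $(a,x^a,y^0)$ and $(a,x^a,b)$ have the same law. Hence $x^a$ meets $b$ with probability at most $2\alpha$, and when it does not, $x^{ab}=x^a$.

Symmetrically, except with probability $2\alpha$, the trajectory $y^b$ avoids $a$ and equals $y^{ab}$. Finally, $x^{ab}$ meets $y^{ab}$ with probability at most $\alpha$. So with probability at least $1-6\alpha$, none of the pairs
$$(a,b),\qquad(x^a,b),\qquad(y^b,a),\qquad(x^a,y^b)$$
meets.

On this event, consider a time with $a(t),b(t)\in\{1,2\}$. Under $\lambda^a$, robot 1 can collect events only at station 3, because station $a(t)$ is switched off and the robot avoids $b(t)$. The same is true of robot 2 under $\lambda^b$. They are not both at station 3, so one of them collects nothing. In either environment, a robot that collects nothing makes the integrand of (1) at least $\frac12$.

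Under $\lambda^0$, that integrand is at least $\frac12$ whenever a robot is away from $\{1,2\}$. By Markov's inequality, with probability at least $0.8$, each of $a$ and $b$ is away for at most $20R_0$ time. Each then makes at most $1+20R_0/c_{\min}$ departures, so $\lambda^a$ and $\lambda^b$ satisfy the stated variation bound.

Counting only outcomes that satisfy this bound, the expected regrets under $\lambda^a$ and $\lambda^b$ sum to at least $\frac12(0.8-6\alpha)(T-40R_0)$ when $T\ge40R_0$. Some realization of one of them therefore has expected regret at least $(T-40R_0)/6$. □

Thus a seedless collision-free team with $R_0=o(T)$ has linear regret for some rates with $V_T=o(T)$. The proof uses the travel time, which prevents the robots from exchanging stations often.

**Corollary 2** (Seed Length). *For $\delta=1/T$, the guarantees of Theorem 1 can be obtained with $O(\log(nT))$ shared bits. For $n=3$ and $m=2$, they require at least $(\frac19-o(1))\log_2T$ shared bits.*

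*Proof.* For necessity, we may assume $2^r\le T/100$, so Theorem 2 applies. We have $R_0=\tilde O(T^{2/3})$. On the rates supplied by Theorem 2, the guarantee gives regret $\tilde O(T^{8/9})$. Hence $2^r\ge T^{1/9-o(1)}$.

For sufficiency we use Newman's sampling argument [15]. Run Algorithm 1 with failure probability $\delta/2$. For a fixed seed, its collision probability and expected reward depend only on the $nT$ step means. Changing each mean by at most $\varepsilon$ changes the law of the counts by $O(nT\varepsilon)$ in total variation. It therefore suffices to control a grid of $(nT)^{O(nT)}$ mean vectors.

By Hoeffding's inequality and a union bound, some list of $(nT)^{O(1)}$ seeds reproduces the collision probability to within $\delta/2$, and the expected reward to within 1, for all mean vectors. The robots need only share a uniform index into this list. □

## VII. Conclusion

A robot team can track unknown, drifting event rates at the centralized regret rate, up to polynomial factors in $n$ and $\log T$, while neither communicating nor colliding. It needs no variation budget. It does need a shared seed, and logarithmically many bits are both necessary and sufficient.

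The polynomial factors in Theorem 1 are large and have not been optimized, so the algorithm is not yet a practical controller. We have not determined the optimal dependence on $n$, $m$ or the travel times. We also leave open whether a silent team can additionally attain $\tilde O(\sqrt T)$ regret when the rates happen to be constant.
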